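\documentclass[preprint,12pt]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{On the limits of reinforcement in the cavity algorithm for depth-bounded Steiner trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cavity algorithm MSGSTEINER for the Prize-Collecting Steiner Tree problem iterates the Max-Sum equations with a reinforcement term of strength $\gamma_t=\rho t$. In experiments this term makes the iteration converge in a time of order $1/\rho$, and smaller rates $\rho$ give better trees. We show that these observations cannot be turned into worst-case guarantees. We construct one feasible instance, with depth bound $6$ and some vertices of infinite prize, on which the parallel iteration started from zero messages fails for every $\rho\in(0,1]$: from iteration $100$ on, its decisions never describe a feasible tree. The failure is not caused by ties, and it persists when each finite weight varies over an interval that does not depend on $\rho$. For each fixed rate, large finite prizes on the same graph delay convergence to a tree beyond any prescribed time. If only two of the infinite prizes are made finite and large, any tree to which the iteration converges exceeds the optimum by an arbitrarily large factor.
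\end{abstract}

\maketitle

\section{Introduction}

Message-passing algorithms derived from the cavity method look for a fixed point of a system of local equations by iterating it. On optimization problems the iteration often oscillates. The usual remedy is \emph{reinforcement}: each variable receives an external field proportional to its own current marginal, with a coefficient $\gamma_t$ that grows in time. The expectation is that the marginals polarize on a solution, and that the solution is good if $\gamma_t$ grows slowly.

Biazzo, Braunstein and Zecchina \cite{BBZ} studied such an algorithm, MSGSTEINER, for the Prize-Collecting Steiner Tree (PCST) problem, and found it competitive with the best solvers on large benchmarks. With the schedule $\gamma_t=\rho t$ they made three observations. The equations converge once $\gamma_t$ is large enough, the number of iterations varies inversely with $\rho$, and a smaller $\rho$ yields a lower cost. Their theorems concern fixed points of the equations without reinforcement. Since those equations very seldom converge on Steiner problems \cite{BM}, a theory of the algorithm in actual use would have to start from the three observations.

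In this paper we show that such a theory needs assumptions on the instance. We consider the reinforced equations as they are written in \cite{BBZ}, with parallel updates, and we take zero initial messages and depth bound $6$. We construct a single feasible instance, containing mandatory vertices, on which the algorithm never settles on a feasible tree, whatever the rate $\rho\in(0,1]$ (Theorem~\ref{thm:main}). Two corollaries deal with finite prizes. They rule out any bound on the running time, or on the approximation ratio, that depends only on the graph and on $\rho$.

The order of the quantifiers is the main point. Exact ties can stall any deterministic local rule, but a little noise on the weights removes them. An instance built to defeat one given rate can be answered by lowering the rate. Our instance is fixed before the rate, and it tolerates noise of a fixed size. The proof therefore has to follow the iteration for arbitrarily long times, as $\gamma_t$ increases from $0$ to $\infty$ arbitrarily slowly.

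\subsection{Related work}

The representation of Steiner trees by pointers and depths comes from \cite{PRL} and was extended to prizes in \cite{PNAS}. Without reinforcement, Bayati, Braunstein and Zecchina \cite{MST} proved that convergence implies optimality for spanning trees. In \cite{BBZ} it is proved that, for unbounded depth, a non-degenerate fixed point is optimal among the trees that use only its own vertices. For general graphical models, optimality properties and quality bounds for Max-Sum fixed points appear in \cite{WF,Vinyals}. All these results assume convergence or a fixed point.

Reinforcement was introduced for survey propagation in \cite{CFMZ} and for belief propagation in \cite{BZ}. It is noted in \cite{MST} that the plain Steiner equations can fail to converge and that the heuristics used to make them converge had no rigorous analysis. A similar remark about reinforcement is made in \cite{LLZ}. Braunstein and Muntoni \cite{BM} report that their variant generally stops when $\gamma_t\simeq1$. We know of no earlier example in which reinforcement provably fails at all small rates on an open set of weights.

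Two of our ingredients are known. Reading a message as an optimization problem on a tree is the computation-tree method \cite{WF,MST}. The oscillation of Max-Sum from zero messages was analyzed for independent sets by Sanghavi, Shah and Willsky \cite{SSW}, and we use an oscillation of this kind as a clock. The new step is to make the clock resonate with a delay that reinforcement itself creates.

\section{The problem: depth-bounded prize-collecting Steiner trees}

\begin{defn}
An instance consists of an undirected graph, a root $r$, a depth bound $D$, edge costs $c_{ij}>0$ and prizes $b_j\in[0,\infty]$. The cost of a tree containing $r$, of depth at most $D$, is the sum of its edge costs and of the prizes of the vertices that it omits. A vertex of infinite prize is a \emph{terminal}. The tree is \emph{feasible} if it contains all terminals.
\end{defn}

The factor $\lambda$ of \cite{BBZ} is absorbed into the prizes. Terminals are the mandatory vertices of the classical Steiner problem.

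\subsection{Local constraints}

A vertex $j\ne r$ is either absent, in which case its state is $*$, or has a state $(d,p)$ made of a depth $d\in\{1,\dots,D\}$ and a parent $p$ in its neighborhood $\partial j$. The root has a single state, of depth $0$. The states of two neighbors are \emph{compatible} if, whenever one points to the other, the latter is present and its depth is smaller by one. We set $c_j(*)=b_j$ and $c_j(d,p)=c_{jp}$. Assignments that are compatible on all edges correspond to trees, and the cost of the tree is $\sum_jc_j(x_j)$.

\section{The reinforced Max-Sum equations}

We use the energies $h=-\psi$ in place of the fields $\psi$ of \cite{BBZ}. The \emph{messages} $h_{ji}$ and the \emph{fields} $h_j$ evolve according to
\begin{align}
m_{kj}^t(x)&=\min\{h_{kj}^t(x'):x'\text{ compatible with }x\},\label{eq:m}\\
h_{ji}^{t+1}(x)&\doteq c_j(x)+\gamma_th_j^t(x)+\sum_{k\in\partial j\setminus i}m_{kj}^t(x),\label{eq:msg}\\
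h_{j}^{t+1}(x)&\doteq c_j(x)+\gamma_th_j^t(x)+\sum_{k\in\partial j}m_{kj}^t(x).\label{eq:field}
\end{align}
The sign $\doteq$ means that a constant is subtracted to make the minimum over $x$ zero. Values lie in $[0,\infty]$, and an empty minimum is $\infty$. We call $\gamma_th_j^t(x)$ the \emph{penalty} of the state $x$ at time $t$. The efficient implementation in \cite{BBZ} is a regrouping of these equations, with the same time indices.

Throughout, all messages and fields vanish at $t=0$, all vertices are updated in parallel, and $\gamma_t=\rho t$. The \emph{decision} of $j$ at time $t\ge1$ is a minimizer of $h_j^t$. Our statements hold for any way of breaking ties.

\section{The instance}

\subsection{Construction}

We take $D=6$. The parameters are a small $\kappa>0$ and large numbers $F,n,n'$. An edge whose cost is not specified below may have any cost in $(0,1]$. A vertex whose prize is not specified may have any prize in $[0,1]$. Each specified finite weight may be changed by at most $1$. We call all such choices of weights \emph{admissible}.

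\emph{The lock.} A terminal $s$ is joined to $r$ by an edge of cost $2F$ and by a path $r,v_1,v_2,s$, called the \emph{stem}. To $s$ we attach $n$ pendant paths, called \emph{legs}. Of these, $\kappa n$ have length $3$ and the others have length $1$. All leg vertices are terminals. The lock consists of $s$ and its legs.

\emph{Hubs and clients.} Four vertices $f_0,\dots,f_3$ are joined to $r$ by edges of costs $A_k=10^{4-k}F$. We call $s,f_0,\dots,f_3$ the \emph{hubs}. A \emph{client} is a vertex joined to hubs by paths, called its \emph{routes}, each with its own new interior vertices. The clients are listed in Table~\ref{tab:clients}. The hubs $f_k$ and the clients other than $z$, with their routes, form the \emph{clock}.

\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Client & Prize & Lengths of the routes\\
\hline
$z$ & $\infty$ & $4,4,5,5$ to $s$\\
loop client (two copies) & $A_0/2$ & $3,3$ to $f_0$\\
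link $k$, for $k=1,2,3$ & $2A_k$ & $4$ to $f_{k-1}$; $5$ to $f_k$\\
output $k$, for $k=0,\dots,3$ & $F$ & $3,4$ to $f_k$; $4$ to $s$\\
\hline
\end{tabular}
\caption{The clients of the main component.}
\label{tab:clients}
\end{table}

This is the \emph{main component}. The \emph{auxiliary component} is built in the same way, except that it has no clock and has $n'$ legs, all of length $1$. Its only client is called $z'$. The instance is the union of the two components, which share only $r$. The root has a single state, so the components do not interact in (\ref{eq:m})--(\ref{eq:field}).

In a feasible tree, $s$ has depth $1$. Indeed its only other possible depth is $3$, and from there $z$ is out of reach. A feasible tree is obtained by taking, in both components, the edge $rs$, the legs, and one route to the terminal client.

\subsection{The mechanism}

The following description is informal and is not used in the proofs. Let $Y_t$ be the amount by which $s$ prefers depth $3$ to depth $1$. A neighbor of $s$ on a leg copies this preference into its own field, and reinforcement returns it to $s$ three steps later. Thus $Y_t$ contains a term close to $n\gamma_tY_{t-3}$. For small $\gamma_t$, the three residue classes of time modulo $3$ behave like three separate copies of $s$.

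The client $z$ should correct a preference for depth $3$. However, its routes have two different lengths, so it sees $s$ at two consecutive times. It reacts strongly only if $s$ strongly prefers depth $3$ at both.

The clock cancels the cost of the edge $rs$ in two of the three classes. In those classes $Y_t$ stays relatively small, and $z$ always sees a cheap connection. In the third class the wrong preference grows almost unopposed. The long legs leak a fraction $\kappa$ of it into the other two classes, which prevents them from polarizing the other way. When $n\gamma_t$ is large, the lock grows faster than the reaction of $z$ can travel, and all three classes prefer depth $3$ for ever.

This works for all small rates. For the remaining rates, the auxiliary lock is so large that it outruns its client from the start.

\section{Non-convergence and its consequences}

The following theorem is proved in the appendix.

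\begin{thm}\label{thm:main}
There are $\kappa,F,n,n'$ such that the following holds for all admissible weights and every $\rho\in(0,1]$. In the iteration (\ref{eq:m})--(\ref{eq:field}) with $D=6$, $\gamma_t=\rho t$ and zero initial values, the decisions do not describe a feasible tree at any time $t\ge100$. Moreover, there are no ten consecutive times at which they describe the same feasible tree.
\end{thm}

\begin{rem}
In \cite{BBZ}, reinforcement is switched on only if the plain iteration fails to converge. That is the case here. Lemma~\ref{lem:clock} below also holds without reinforcement, since there are then no penalties to control. It shows that the decision of $f_0$ keeps changing.
\end{rem}

With finite prizes, the number of iterations needed to converge to a tree is not bounded by any function of the graph and of $\rho$.

\begin{cor}\label{cor:time}
Fix an instance as in Theorem~\ref{thm:main}, a rate $\rho\in(0,1]$ and a time $T$. If all infinite prizes are replaced by a sufficiently large number $M$, then the decisions describe no tree at all for $100\le t\le T$.
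\end{cor}

\begin{proof}
Let $M\to\infty$. By induction on $t$, an entry of a message or field that is finite for $M=\infty$ is eventually equal to that value, and every other entry tends to $\infty$. So for large $M$ the sets of minimizers up to time $T$ are those of the original instance. At times $t\ge1$ they never make a terminal absent, so any tree they described would be feasible.
\end{proof}

The approximation ratio is not bounded by such a function either.

\begin{cor}\label{cor:ratio}
Fix an instance as in Theorem~\ref{thm:main} and a rate $\rho\in(0,1]$. Give $z$ and $z'$ a sufficiently large finite prize $M$, and keep the other terminals. Then any tree described by the decisions at a time $t\ge100$ costs at least $M$, while the optimum is bounded independently of $M$.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:main} shows that at each time $t\ge100$ some vertex of a lock rejects the state that it must have if the terminal client of its component is in the tree. Up to any fixed time this remains true for large $M$, by the argument of Corollary~\ref{cor:time}. So do the hypotheses of Lemma~\ref{lem:strong}, at the time when that lemma is applied. The lemma covers all later times, and it holds for any prizes of $z$ and $z'$. Hence the tree omits $z$ or $z'$.
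\end{proof}

\section{Discussion}

We have shown that reinforcement does not force MSGSTEINER to reach a feasible tree, however slowly it is applied and however large it eventually becomes. In particular, the optimality results for the plain equations cannot be completed into a general guarantee by sending $\rho$ to zero. The reason is that a group of $n$ rigidly linked variables feels a reinforcement of strength $n\gamma_t$, and feels it with a delay. An oscillation elsewhere in the graph can resonate with this delay.

The result concerns the iteration itself and does not conflict with the benchmarks of \cite{BBZ}. The constants are large, and a preprocessing step that contracts pendant terminals would remove the legs. We have not treated other depth bounds or initial conditions, sequential updates, or the hybrid schemes of \cite{BM}, which build a tree from unconverged fields. It would be interesting to know whether a single instance can defeat all rates under random sequential updates, where the resonance used here is not available.

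\appendix
\section{Non-convergence proofs}

The letter $C$ denotes absolute constants that may change from line to line. The other constants are chosen in this order, each depending on the earlier ones:
\[
\gamma_*\text{ small},\quad\Gamma\ge100\text{ large},\quad\kappa\text{ small},\quad F\text{ large},\quad n\text{ large},\quad\rho_0\text{ small},\quad n'\text{ large}.
\]
We take $\kappa n$ to be an integer. All estimates are uniform over admissible weights.

\subsection{Preliminaries}

Call a state $(d,p)$ of $j$ \emph{real} if some non-backtracking walk of length $d$ starts with $j,p$ and meets $r$ exactly at its end. The state $*$ is real for non-terminals.

\begin{lem}\label{lem:real}
If $(d,p)$ is not real and $t\ge d$, then $h_j^t(d,p)=\infty$, and $h_{ji}^t(d,p)=\infty$ for $i\ne p$. If $\rho>0$ and $t\ge7$, all messages and fields are infinite on states that are not real.
\end{lem}

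\begin{proof}
A finite value requires $m_{pj}^{t-1}(d,p)<\infty$. For $d=1$ this forces $p=r$. For $d>1$ it requires $h_{pj}^{t-1}(d-1,p')<\infty$ for some $p'\ne j$, and we use induction on $d$. For $t\ge7$, the penalty at time $t-1$ is infinite on every state that is not real.
\end{proof}

Any two routes of a client have total length at least $6$. Hence every hub has exactly two real states. One is $\on=(1,r)$. The other, called $\off$, is $*$ for $f_k$ and $(3,v_2)$ for $s$. Each leg vertex also has two real states, which we call $\on$ and $\off$ according to the state of $s$ that they require. The \emph{bias} of a field or message of one of these vertices is its value at $\on$ minus its value at $\off$. We write $Y_u(t)$ for the bias of $h_u^t$, and $Y_t=Y_s(t)$.

In a feasible tree all lock vertices are $\on$. So \emph{if the field of some lock vertex has positive bias, the decisions do not describe a feasible tree}.

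\begin{defn}
The \emph{standard} states are the following.
\begin{itemize}
\item For hubs and leg vertices: $\on$ and $\off$.
\item For the stem: $*$, the state $(1,r)$ of $v_1$, and the state $(2,v_1)$ of $v_2$.
\item For the vertex at distance $i\ge1$ from the hub along a route, including the client: depth $i+1$ with parent towards that hub. Also $*$, except for $z$ and $z'$.
\end{itemize}
Within a component, $U_t$ is the largest value taken on a standard state by a field or outgoing message, at time $t$, of a vertex outside the lock.
\end{defn}

Each standard state is compatible with some standard state of each neighbor. The constants subtracted in (\ref{eq:msg}) and (\ref{eq:field}) are non-negative. Therefore, for any states $x_k$ compatible with $x$,
\begin{equation}\label{eq:crude}
h_{ji}^{t+1}(x)\le c_j(x)+\gamma_th_j^t(x)+\sum_{k\in\partial j\setminus i}h_{kj}^t(x_k),
\end{equation}
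and the same holds for $h_j^{t+1}$ with the full sum. In particular, up to any fixed time the values on standard states are bounded uniformly in $\rho\le1$. We may thus choose $\rho_0$ so that, in the main component and for $\rho\le\rho_0$,
\begin{equation}\label{eq:start}
n\gamma_{100}\cdot(\text{any value on a standard state at a time }t\le100)\le1.
\end{equation}

Consider a leg $s=u_0,u_1,\dots,u_l$. Let $w_i$ be the bias of the field of $u_i$, and let $e_i$ and $q_i$ be the biases of its messages to $u_{i+1}$ and $u_{i-1}$. Put $q_{l+1}=0$. Edge costs cancel in biases, so for $t\ge7$ and $i\ge1$ Lemma~\ref{lem:real} gives
\begin{equation}\label{eq:leg}
\begin{aligned}
e_0(t)&=Y_t-q_1(t-1), & e_i(t+1)&=\gamma_tw_i(t)+e_{i-1}(t),\\
q_i(t+1)&=\gamma_tw_i(t)+q_{i+1}(t),\quad & w_i(t+1)&=\gamma_tw_i(t)+e_{i-1}(t)+q_{i+1}(t).
\end{aligned}
\end{equation}
These equations are linear. From now on $w_i,e_i,q_i$ denote averages over the legs of a given length, and we call them the \emph{leg biases}. The legs contribute $L_t=\sum_{\text{legs}}q_1(t-1)$ to $Y_t$.

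Call a time $t$ \emph{locked} if $Y_{t-1}>0$, the leg biases at time $t-1$ are non-negative, and
\begin{equation}\label{eq:locked}
Y_t\ge\gamma_{t-1}Y_{t-1}+L_t/2.
\end{equation}
Each length that occurs is shared by at least four legs, so at a locked time $q_1(t-1)\le L_t/4$. It follows that $e_0(t)\ge Y_t/2>0$ and that all leg biases at time $t$ are non-negative. The next time is then locked as soon as it satisfies (\ref{eq:locked}).

Up to and including Lemma~\ref{lem:mid}, we work in the main component with $0<\rho\le\rho_0$.

\subsection{The clients}

Let $R$ be a route of length $\tau_R$, with hub $u$, and let $k$ be the neighbor of $u$ on $R$. The \emph{gain} and the \emph{price} of $R$ are
\begin{align*}
g_R(t)&=m_{ku}^{t-1}(\off)-m_{ku}^{t-1}(\on),\\
\pi_R(t)&=\min\{h_{uk}^t(d,p):p\ne k,\ d\le6-\tau_R\}-m_{uk}^t(*)\ \ge0 .
\end{align*}
Routes have length at least $3$, and routes to $s$ have length at least $4$. By Lemma~\ref{lem:real}, for $t\ge3$ the minimum in the price is attained at $\on$. The bias of $h_{uk}^t$ is $Y_u(t)+g_R(t)$. Hence
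\begin{equation}\label{eq:price}
\pi_R(t)\ge\bigl(Y_u(t)+g_R(t)\bigr)^+\quad\text{for }t\ge3,\qquad\text{with equality for }t\ge6.
\end{equation}
Gains at the hubs $f_k$ are non-negative, because a state of a route vertex that is compatible with an absent hub is also compatible with $\on$.

\begin{lem}\label{lem:client}
Let $R$ be a route of a client of prize $b$, and let $R'$ range over its other routes. Let $Z$ be the tree formed by the client and the interiors of its routes. Consider the penalties of the vertices of $Z$ at times in $[t-10,t-2]$.

(a) If $t\ge\tau_R+\tau_{R'}$ for all $R'$, and these penalties are at most $P$ on $*$, then $g_R(t)\le b+C(1+P)$.

(b) If $t\ge\tau_R+\tau_{R'}+3$ for all $R'$, and they are at most $P$ on all standard states, then
\[
\Bigl|\,g_R(t)-\min\bigl\{b,\ \min_{R'}\pi_{R'}(t-\tau_R-\tau_{R'})\bigr\}\Bigr|\le C(1+P).
\]
\end{lem}

\begin{proof}
Expand (\ref{eq:m}) and (\ref{eq:msg}) along $Z$. Up to a constant independent of $x_u$, the quantity $m_{ku}^{t-1}(x_u)$ is the minimum of
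\[
\sum_{v\in Z}\bigl[c_v(x_v)+\gamma_{t_v}h_v^{t_v}(x_v)\bigr]
+\sum_{R'}\bigl[m_{u'k'}^{t-\tau_R-\tau_{R'}}(x_{k'})-m_{u'k'}^{t-\tau_R-\tau_{R'}}(*)\bigr]
\]
over the compatible assignments on $Z$ in which $x_k$ is compatible with $x_u$. Here $u'$ and $k'$ are the hub of $R'$ and its neighbor on $R'$, and $t-1-t_v$ is the distance from $u$ to $v$ through $R$. Call this minimum $\mu(x_u)$.

In an assignment of finite value, all brackets are non-negative. Indeed, a bracket of the second sum can be negative only if $u'$ is allowed to point to $k'$. The chain of parents from $k'$ would then pass through the client and follow another route to a hub. This gives $k'$ depth at least $6$, so $k'$ cannot have a child. Hence $\mu(\on)\ge0$.

If $x_u=\off$, the client cannot be connected through $R$. Either it is absent, at cost $b$, or it is connected through some $R'$, whose bracket is then at least the price of $R'$. So $\mu(\off)$ is at least the minimum displayed in (b).

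The assignment in which all of $Z$ is absent gives $\mu(\off)\le b+C(1+P)$, which proves (a). For (b), connect the client through one route in the standard way and make the rest of $Z$ absent. Using $R$ gives $\mu(\on)\le C(1+P)$. Using $R'$ gives $\mu(\off)\le\pi_{R'}(t-\tau_R-\tau_{R'})+C(1+P)$.
\end{proof}

\subsection{The clock}

Call $f_k$ \emph{closed} at time $t\ge3$ if $Y_{f_k}(t)\ge0.55A_k$. By (\ref{eq:price}), all its prices are then at least $0.55A_k$. Call it \emph{open} if $Y_{f_k}(t)<0$ and all its prices vanish, except possibly on the route of link $k$.

\begin{lem}\label{lem:clock}
Let $t\ge3+9k$ and $\gamma_tF\le1$. Then $f_k$ is closed if $t-3k\equiv3,4,\dots,8\pmod{12}$, and open otherwise.
\end{lem}

\begin{proof}
\emph{Penalties.} A \emph{clock state} is a standard state of a clock vertex that does not point along a route towards $s$. We claim that the penalties of clock states are at most an absolute constant $C_1$. For $t\le100$ this follows from (\ref{eq:start}). Suppose it holds before some time $t>100$.

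By Lemma~\ref{lem:client}(a), the fields and messages of the hubs $f_k$ have biases of size at most $C(F+C_1)$. The terms $m_{sk}(*)$ vanish by Lemma~\ref{lem:real}. Apply (\ref{eq:crude}) repeatedly, with clock states, until hubs are reached. This takes at most nine steps and bounds all fields on clock states by $C(F+C_1)$. Their penalties are thus at most $C(1+C_1/F)$. This proves the claim with $C_1=2C$ and $F\ge C_1$.

\emph{The first eight steps.} Let $f_0,k_1,k_2,y,k_3,k_4,f_0$ be the cycle through a loop client $y$. Consider the walk
\[
(j_0,\dots,j_7)=(y,k_2,k_1,f_0,k_4,k_3,y,k_2),
\]
and for $1\le d\le6$ give $j_d$ the state $x_d=(d,j_{d-1})$. Apply (\ref{eq:crude}) to $x_d$, with $j_{d-1}$ in state $x_{d-1}$ and the other non-root neighbors absent. By induction on $d$, the field of $x_d$ at times at most $d-1$ is bounded uniformly in $\rho$. Its penalty is therefore at most $1$ if $\rho_0$ is small.

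The same induction now bounds the message from $j_d$ to $j_{d+1}$, on $x_d$ and at those times, by $C$. Here the only vertex with neighbors off the cycle is $j_3=f_0$. Their messages are taken at times at most $1$, when they are at most $1$ on $*$. Two more steps, with $k_2$ and $k_1$ absent, show that the gain of the route through $k_1$ is at most $C$ for $t\le8$. This applies to all four loop routes.

For $t\le8$, each other gain at $f_0$ is at most the prize of its client plus $C$. To see this, apply (\ref{eq:crude}) with the client and its routes absent. Hubs are reached only at times at most $1$, when their messages are at most $1$ on $\off$. For $t\ge9$ the same bound holds at every $f_k$, by Lemma~\ref{lem:client}(a).

\emph{The oscillation.} We have $|Y_{f_k}(t)-A_k+\sum_Rg_R(t)|\le C$, where the sum is over the routes at $f_k$. The gains from output $k$ and from link $k+1$, if present, add up to a number in $[0,0.4A_k+C]$. Call the other gains the \emph{driving} gains. If they are at most $C$, then $f_k$ is closed. If each is within $C$ of the prize of its client, then $f_k$ is open by (\ref{eq:price}). For $k=0$ this uses the fact that any three loop gains add up to at least $3A_0/2-C$.

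Thus $f_0$ is closed for $3\le t\le8$. By Lemma~\ref{lem:client}(b), at a time $t\ge9$ it is open if it was closed at $t-6$, and closed if it was open at $t-6$. In the same way, the status of $f_k$ at time $t$ is opposite to that of $f_{k-1}$ at time $t-9$. The statement follows.
\end{proof}

\subsection{The equations at the lock}

Call a time \emph{high} if it is congruent to $1$ modulo $3$, and \emph{low} otherwise. Put
\[
X_t=Y_t+\sum_{R\text{ route of }z}g_R(t),\qquad
\varepsilon_t=1+\max_{t-30\le t'\le t-2}\gamma_{t'}U_{t'}.
\]
So $X_t$ is the bias of $s$ before the reaction of $z$ is taken into account.

\begin{lem}\label{lem:eqs}
For $t\ge40$,
\begin{align}
X_t-Y_t&\ge2\bigl(\min\{Y_{t-9},\max(Y_{t-8},Y_{t-10})\}\bigr)^+-C\varepsilon_t,\label{eq:lower}\\
X_t-Y_t&\le4\bigl(\min\{X_{t-9},\max(X_{t-8},X_{t-10})\}\bigr)^++C\varepsilon_t,\label{eq:upper}\\
X_t&=\gamma_{t-1}Y_{t-1}+L_t+\Phi_t,\qquad|\Phi_t|\le C(F+\varepsilon_t),\label{eq:X}\\
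U_t&\le C_2\Bigl(F+\varepsilon_{t+1}+\max_{t-10\le t'<t}(|X_{t'}|+|Y_{t'}|)\Bigr),\label{eq:U}
\end{align}
where $C_2\ge1$ is absolute. If $\gamma_tF\le1$, then $\Phi_t$ is within $C\varepsilon_t$ of $F$ at high times and of $0$ at low times.
\end{lem}

\begin{proof}
In this proof, inequalities hold up to errors $C\varepsilon_t$. By Lemma~\ref{lem:client}(b), gains at $s$ are non-negative. By (\ref{eq:price}), the price of a route of $z$ at a time $t'\in[t-10,t]$ then lies between $Y_{t'}^+$ and $X_{t'}^+$. For the two routes of length $4$, the gain is a minimum of prices at times $t-8$ and $t-9$. For the two of length $5$, the times are $t-9$ and $t-10$. This gives (\ref{eq:lower}) and (\ref{eq:upper}).

The stem contributes at most $C\varepsilon_t$ to $|Y_t|$, by two applications of (\ref{eq:crude}). So $\Phi_t$ is $2F$ minus the four output gains, each of which lies in $[0,F]$. This gives (\ref{eq:X}). If $\gamma_tF\le1$, the gain from output $k$ is $F$ when $f_k$ is closed at both $t-7$ and $t-8$, and $0$ otherwise. The first case is $t-3k\equiv11,\dots,15\pmod{12}$. It occurs for exactly one $k$ if $t$ is high and for exactly two if $t$ is low.

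Finally, the fields and messages of the hubs $f_k$ have biases of size at most $C(F+\varepsilon_{t+1})$ at times in $[t-9,t]$. The messages of $s$ to vertices outside the lock, at such a time $t'$, have biases of size at most $|X_{t'}|+|Y_{t'}|+C(F+\varepsilon_{t+1})$. Applying (\ref{eq:crude}) until hubs or the root are reached gives (\ref{eq:U}).
\end{proof}

\subsection{Weak reinforcement}

Write $\nu_t=n\gamma_t$ and set $\gamma_*=1/(6C_2)$. Call a time $t$ \emph{regular} if the leg biases at time $t$ are non-negative, $e_0(t)\ge Y_t/2$, and
\begin{equation}\label{eq:regular}
X_t\ge\max(F,X_{t-3}),\quad X_t/2\le Y_t\le2X_t,\quad U_t\le6C_2\max(X_{t-1},X_{t-2},X_{t-3}).
\end{equation}

\begin{lem}\label{lem:weak}
At every time $t\ge100$ with $\nu_t\le\Gamma+1$, the field of some leg vertex has positive bias. Moreover, there are $40$ consecutive regular times with $\Gamma\le\nu_t\le\Gamma+1$.
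\end{lem}

\begin{proof}
We take $n\ge(\Gamma+1)F$, so that $\gamma_tF\le1$ throughout. Let $S_t$ be the value of $Y$ at the last high time not exceeding $t$. Put
\[
\theta=\frac1{\Gamma+4},\quad\eta=\frac\theta{1000},\quad K_1=15+3\theta^{-3},\quad J=512K_1+1,\quad K_2=4J+4 .
\]
The constants in $O(\cdot)$, and the constant $K_0$ below, depend only on $\Gamma$. We prove the following by induction, for $t\ge60$ with $\nu_t\le\Gamma+1$.
\begin{enumerate}
\item[(I1)] If $t$ is high, then $Y_t\ge F/2$ and $S_{t-1}/4\le Y_t\le S_{t-1}/\theta$. If also $\nu_t\le1/2$, then $Y_t\le3F$.
\item[(I2)] If $t$ is low, then $-K_2\kappa S_t\le Y_t\le K_1\kappa S_t$ and $X_t\le2K_1\kappa S_t$.
\item[(I3)] $|X_t|\le2S_t$, and $U_t$ and all $|w_i(t)|$ are at most $K_0S_{t-1}$.
\item[(I4)] $\varepsilon_t\le\kappa^2S_{t-1}$ and, with an error of at most $\kappa^2S_{t-1}$,
\begin{equation}\label{eq:reduced}
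X_t=F\,\mathbf 1_{\{t\text{ high}\}}+\nu_t\,(Y_{t-3}+\kappa Y_{t-5}+\kappa Y_{t-7}).
\end{equation}
\end{enumerate}

\emph{Initial times.} By (\ref{eq:start}), (\ref{eq:leg}) and Lemma~\ref{lem:eqs}, $X_t$ is within $C$ of $F\,\mathbf 1_{\{t\text{ high}\}}$ for $40\le t\le100$. By (\ref{eq:lower}) and (\ref{eq:upper}), so is $Y_t$ for $50\le t\le100$. Then $U_t$ and $|w_i(t)|$ are at most $CF$ for $60\le t\le100$. If $\kappa^2F$ is large, (I1)--(I4) follow for $60\le t\le100$.

\emph{Error terms.} Let $t>100$, assume the claims at earlier times, and write $S=S_{t-1}$. By (I1), the values $S_{t'}$ in the preceding $35$ steps are within a factor $O(1)$ of $S$. Equations (\ref{eq:U}) and (\ref{eq:leg}) give
\begin{equation}\label{eq:w}
U_t=O(1+K_0/n)\,S,\qquad w_i(t)=Y_{t-i}+O(K_0S/n).
\end{equation}
This proves the bounds on $U_t$ and $w_i(t)$ in (I3), if $K_0$ is large and $n\ge K_0$. For each leg, $q_1(t-1)=\sum_i\gamma_{t-i-1}w_i(t-i-1)$. Hence
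\[
L_t=\nu_t(Y_{t-3}+\kappa Y_{t-5}+\kappa Y_{t-7})+O(1/n+n\rho)\,S .
\]
Also $\gamma_{t-1}Y_{t-1}=O(S/n)$ and $\varepsilon_t=O(1/F+1/n)S$. So (I4) holds by the choice of $F$, $n$ and $\rho_0$.

\emph{High times.} If $t$ is high, then $t-5,t-7,t-8,t-10$ are low. From (I2), (\ref{eq:reduced}), (\ref{eq:lower}) and (\ref{eq:upper}),
\begin{equation}\label{eq:high}
X_t=F+\nu_tS+O(\kappa S),\qquad Y_t=F+\nu_tS+O(\kappa S).
\end{equation}
If $\nu_t\le1/2$, then $S\le3F$, and so $3F/4\le Y_t\le3F$. If $\nu_t>1/2$, then $Y_t\ge F+S/4$. In both cases $Y_t\le(\Gamma+4)S$, because $F\le2S$. This proves (I1), and also $|X_t|\le2S_t$.

\emph{Low times.} Fix a low residue class and number its times consecutively by $k$. If $t$ is the $k$th time, put
\[
y_k=\frac{Y_t}{\kappa S_t},\qquad \xi_k=\frac{X_t}{\kappa S_t},\qquad
\alpha_k=\min\Bigl(1,\frac{\nu_tS_{t-3}}{S_t}\Bigr),\qquad\sigma_k=\frac{S_{t-9}}{S_t}\in[\theta^3,64].
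\]
By (\ref{eq:high}), $\nu_tS_{t-3}/S_t\le1+O(\kappa)$. Exactly one of $t-5,t-7$ is high, and the value of $Y$ there is $S_{t-3}$ or $S_{t-6}$. Write it as $\beta_kS_{t-3}$, so that $\theta\le\beta_k\le4$. One of $t-8,t-10$ is high, and the value of $Y$ there exceeds $Y_{t-9}$. Divide (\ref{eq:reduced}), (\ref{eq:lower}) and (\ref{eq:upper}) by $\kappa S_t$. All remaining terms are $O(\kappa)$, so for small $\kappa$ we obtain
\begin{gather}
|\xi_k-\alpha_k(y_{k-1}+\beta_k)|\le\eta,\label{eq:r1}\\
2\sigma_ky_{k-3}^+-\eta\ \le\ \xi_k-y_k\ \le\ 4\sigma_k\xi_{k-3}^++\eta.\label{eq:r2}
\end{gather}
These relations hold at the three preceding indices too.

They imply that $\xi_j$ and $y_j$ are at most $y_{j-1}^++5$. In particular $\xi_k\le2K_1$. If $y_k>K_1$, then $y_{k-3}>K_1-15$, and (\ref{eq:r2}) gives
\[
y_k\le K_1+5-2\theta^3(K_1-15)<K_1,
\]
a contradiction.

They also imply $y_j\ge\min(y_{j-1},0)-J$. If $y_k<-K_2$, then $y_{k-4}<-4$, so $\xi_{k-3}\le\eta$ by (\ref{eq:r1}). Then
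\[
y_k\ge\alpha_k(-K_2+\theta)-258\eta>-K_2,
\]
again a contradiction. This proves (I2). By (\ref{eq:r1}), $|X_t|=O(\kappa S_t)\le2S_t$. The induction is complete.

For any $t\ge100$, one of $t-1,t-2,t-3$ is high. By (\ref{eq:w}), the corresponding average $w_i(t)$ over the long legs is positive. This proves the first assertion.

\emph{Reaching regular times.} The range $\Gamma\le\nu_t\le\Gamma+1$ contains at least $1/(n\rho)-1$ times, which is as many as we wish. After its first few steps, (\ref{eq:high}) gives $S_t\ge(\Gamma/2)S_{t-3}$. Hence $\sigma_k\le10^{-4}$. Also $\alpha_k\ge\Gamma\theta\ge1/2$. In a low class, consider the property
\begin{equation}\label{eq:cone}
\xi_k\ge\theta/4\qquad\text{and}\qquad\xi_k\ge4^{-j}\xi_{k-j}\quad(j=1,2,3).
\end{equation}
If it holds at $k$, then (\ref{eq:r2}) gives $\xi_k/2\le y_k\le2\xi_k$, and (\ref{eq:r1}) gives $\xi_{k+1}\ge\xi_k/4+\theta/4$. So it holds at $k+1$.

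Suppose that (\ref{eq:cone}) keeps failing. Then $\xi_k\le\frac14\max(\theta,\xi_{k-1},\xi_{k-2},\xi_{k-3})$, so after $O(1)$ steps $\xi_k$ stays at most $\theta/4$. By (\ref{eq:r1}) this forces $y_k<0$. Three steps later, (\ref{eq:r1}) and (\ref{eq:r2}) give $y_{k+1}\ge y_k+\theta/2-3\eta$ at every step. Since $y_k\ge-K_2$, this can last only $O(1)$ steps.

Thus (\ref{eq:cone}) soon holds in both low classes, and continues to hold. Together with (\ref{eq:high}), it gives
\[
X_t\ge X_{t-3},\qquad X_t/2\le Y_t\le2X_t,\qquad X_t\ge\kappa\theta S_t/4
\]
at all later times of the range. Since $S_t$ grows geometrically, eventually $X_t\ge F$. By (\ref{eq:leg}), both $w_i(t)$ and $e_i(t)$ equal $Y_{t-i}+O(S_t/n)$. So they are positive and $e_0(t)\ge Y_t/2$, and then the $q_i$ are non-negative too. The bound on $U_t$ in (\ref{eq:regular}) follows from (\ref{eq:U}) and $\varepsilon_{t+1}=1+O(S_t/n)$. The total waiting time does not depend on $\rho$, which proves the second assertion.
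\end{proof}

\subsection{Intermediate reinforcement}

\begin{lem}\label{lem:mid}
After the $40$ regular times of Lemma~\ref{lem:weak}, every time $t$ with $\gamma_t\le\gamma_*$ is regular and locked.
\end{lem}

\begin{proof}
Assume that the $40$ times before $t$ are regular. Over these times $X$ is non-decreasing in each residue class. The bound on $U_t$ in (\ref{eq:regular}) therefore follows from (\ref{eq:U}) and $6C_2\gamma_*=1$. In the same way,
\[
\varepsilon_t\le1+6C_2\gamma_t(X_{t-3}+X_{t-4}+X_{t-5}).
\]
Since $F$ and $X_{t-9}$ are at most $X_{t-3}$, Lemma~\ref{lem:eqs} gives
\begin{equation}\label{eq:against}
|\Phi_t|+|X_t-Y_t|\le C_3(X_{t-3}+\gamma_tX_{t-4}+\gamma_tX_{t-5})
\end{equation}
with $C_3\ge1$ absolute.

On the other hand, (\ref{eq:leg}) gives $w_1(t-2)\ge(Y_{t-3}+\gamma_{t-3}Y_{t-4})/2$ on all legs, and $w_2(t-3)\ge Y_{t-5}/2$ on the long ones. As $\gamma_{t-3}\ge\gamma_t/2$,
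\[
L_t\ge\frac{\nu_t}{16}\,(X_{t-3}+\gamma_tX_{t-4}+\kappa X_{t-5}).
\]
Choose $\Gamma\ge64C_3$ and $\kappa n\ge64C_3$. Then the right side of (\ref{eq:against}) is at most $L_t/4$. Both $X_t$ and $Y_t$ are therefore within $L_t/4$ of $\gamma_{t-1}Y_{t-1}+L_t$. This proves (\ref{eq:locked}) and the rest of (\ref{eq:regular}). The conditions on the leg biases follow because $t$ is locked.
\end{proof}

\subsection{Strong reinforcement}

The next lemma applies to either component, to any $\rho>0$, and to any prize of $z$ or $z'$. Let $N$ be the number of legs, and let $c_{\max}$ be the largest cost of a standard state.

\begin{lem}\label{lem:strong}
For every $\Lambda\ge1$ there is $N_0(\Lambda)$ with the following property. Suppose that $N\ge N_0(\Lambda)$, that $T\ge10$, that the times $T,T+1,T+2$ are locked, and that
\[
1/\Lambda\le\gamma_T\le\Lambda,\qquad\max(c_{\max},U_T,U_{T+1})\le\Lambda Y_T .
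\]
Then every time $t\ge T$ is locked.
\end{lem}

\begin{proof}
Apart from the root, vertices outside the lock have degree at most $10$, and $s$ has at most $10$ neighbors outside the lock. On standard states, a message from $s$ to such a neighbor is at most $|Y_t|+U_{t-1}$ at time $t$. By (\ref{eq:crude}),
\[
U_{t+1}\le c_{\max}+(\gamma_t+10)U_t+U_{t-1}+|Y_t| .
\]
The last two terms are not needed for messages directed to $s$. Put $K=12$ and define
\[
B_{T+2}=(\gamma_{T+1}+K)\Lambda Y_T,\qquad B_{t+1}=(\gamma_t+K)(B_t+Y_{t-1}).
\]
As long as $Y$ stays positive, induction shows that $U_t\le B_t+Y_{t-1}$, and that messages to $s$ from outside the lock are at most $B_t$ on standard states. Since $c_s(\on)\ge c_s(\off)$, it follows that
\[
Y_{t+1}\ge\gamma_tY_t+L_{t+1}-KB_t .
\]
Put $\ell_t=\gamma_{t-1}\sum_{\text{legs}}w_1(t-1)$. If all times from $T$ to $t$ are locked, with $t>T$, then (\ref{eq:leg}) gives
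\begin{equation}\label{eq:ell}
L_{t+1}\ge\ell_t\ge0,\qquad\ell_{t+1}\ge\gamma_t(\ell_t+NY_{t-1}/2).
\end{equation}

Let $Q=1+K\Lambda$, so that $\gamma_t+K\le Q\gamma_t$ and $1/\gamma_t\le Q$ for $t\ge T$. For a constant $0<\delta\le1/(4KQ^3)$ depending only on $\Lambda$, we prove
\[
\text{(i)}\ \ \ell_t\ge2KB_t\quad(t\ge T+2),\qquad\quad
\text{(ii)}\ \ \gamma_{t-1}Y_{t-1}\ge\delta B_t\quad(t\ge T+3).
\]
This suffices, because (i) at a locked time $t$ gives
\begin{equation}\label{eq:next}
Y_{t+1}\ge\gamma_tY_t+L_{t+1}/2\ge\gamma_tY_t+KB_t,
\end{equation}
so that $t+1$ is locked.

With constants depending only on $\Lambda$, we have $B_{T+2}=O(Y_T)$, $B_{T+3}=O(Y_{T+1})$ and $Y_{T+1}=O(Y_{T+2})$. So (ii) holds at $T+3$ if $\delta$ is small. By (\ref{eq:ell}), (i) holds at $T+2$ and $T+3$ if $N$ is large.

Assume (i) and (ii) up to a time $t\ge T+3$. By (\ref{eq:ell}) and (i),
\[
\ell_{t+1}-2KB_{t+1}\ge(N/2-2KQ)\,\gamma_tY_{t-1}-2K^2B_t .
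\]
By (ii), this is non-negative when $N\ge4KQ+4K^2/\delta$. So (i) holds at $t+1$.

For (ii), note that $Y_{t-2}\le QY_{t-1}$, and hence $B_t/\gamma_{t-1}\le QB_{t-1}+Q^2Y_{t-1}$. Let $W=\gamma_{t-1}Y_{t-1}-\delta B_t$, which is non-negative by (ii). Then
\[
QW\ge W/\gamma_{t-1}\ge Y_{t-1}/2-QB_{t-1}.
\]
By (\ref{eq:next}) at time $t-1$,
\[
Y_t\ge\delta B_t+W+KB_{t-1}\ge\delta B_t+B_{t-1}+\frac{Y_{t-1}}{2Q}.
\]
On the other hand,
\[
\frac{\delta B_{t+1}}{\gamma_t}\le\delta B_t+\delta K(QB_{t-1}+Q^2Y_{t-1})+\delta QY_{t-1}
\le\delta B_t+B_{t-1}+\frac{Y_{t-1}}{2Q}.
\]
So (ii) holds at $t+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Rates $0<\rho\le\rho_0$.} We use the main component. Lemma~\ref{lem:weak} excludes a feasible tree at all times $t\ge100$ with $\nu_t\le\Gamma+1$. Lemma~\ref{lem:mid} gives $Y_t>0$ at the later times with $\gamma_t\le\gamma_*$.

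Let $T+2$ be the last time with $\gamma_{T+2}\le\gamma_*$. For large $n$ and small $\rho_0$, all times from $T-5$ to $T+2$ are regular and locked, and satisfy $\gamma_t\ge\gamma_*/2$. By (\ref{eq:locked}) and (\ref{eq:regular}), the numbers $F,X_{T-3},\dots,X_T$ are at most $CY_T$. Hence so are $c_{\max}$, $U_T$ and $U_{T+1}$. Lemma~\ref{lem:strong} applies with an absolute constant $\Lambda$, provided $n\ge N_0(\Lambda)$. So $Y_t>0$ for all $t\ge T$.

It remains to consider ten consecutive times before time $100$. By Lemma~\ref{lem:clock}, the bias of $f_0$ takes both signs among them. So the decision of $f_0$ cannot be the same real state at all ten.

\emph{Rates $\rho_0\le\rho\le1$.} We use the auxiliary component, and show that $Y_t>0$ there for all $t\ge1$. Consider first the times $t\le12$. The constants in $O(\cdot)$ may now depend on $F$ and $\rho_0$, but not on $n'$. Put $H_t=(n')^{\lfloor(t-1)/3\rfloor}$ for $t\ge1$, and $H_t=1$ for $t\le0$.

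The messages from the leg vertices vanish on standard states at times $0,1,2$. Starting from this, induction with (\ref{eq:crude}) gives the following bounds on standard states at time $t$. The field and messages of $s$ are $O(H_t)$. Those of all other vertices are $O(H_{t-1})$. The messages directed to $s$ are $O(H_{t-2})$.

For the legs we have $w_1(0)=w_1(1)=0$ and $q_1(t+1)=\gamma_tw_1(t)$. For $t\ge1$ we also have $e_0(t)=Y_t-q_1(t-1)$ and
\[
w_1(t+1)\ge\gamma_tw_1(t)+e_0(t).
\]
The inequality holds even before time $7$: a leg vertex of depth $2$ forces $s$ to be $\on$, while one of depth $4$ is compatible with $\off$.

For $t=1,2,3$ we have $L_t=0$. Each term $m_{ks}^{t-1}(\off)$ is at most an absolute constant, since expanding it by (\ref{eq:crude}) involves only weights of size at most $1$. So $Y_t\ge F$ at these times.

For $4\le t\le12$, induction gives $L_t\ge n'\rho_0Y_{t-3}/2$, which is at least a positive constant times $H_t$. The other messages into $s$ are $O(H_{t-3})=O(H_t/n')$. For large $n'$ the time $t$ is therefore locked, and $Y_t$ is at least a positive constant times $H_t$, which continues the induction.

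In particular, the times $10,11,12$ are locked, and $c_{\max},U_{10},U_{11}$ are $O(Y_{10})$. Lemma~\ref{lem:strong} applies with $T=10$ and a constant $\Lambda$ independent of $n'$. Taking $n'\ge N_0(\Lambda)$ completes the proof.
\end{proof}

\end{document}
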